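# A Sharp Threshold for Quadratic Convergence of Unit Gauss-Newton Steps at Regular Solutions of the Generalized Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

Abstract—**We study the Gauss-Newton method for the generalized linear complementarity problem (GLCP), reformulated by the Fischer function, when solutions may be degenerate and nonisolated. To each solution that satisfies a linear independence condition we attach a coupling constant $\chi$. If $\chi^2<(1+\sqrt5)/2$, unit steps converge Q-quadratically from every nearby starting point. The golden ratio cannot be replaced by a larger constant. For each larger constant and each Armijo parameter below $1/2$, there is a problem with the row P-property, with $\chi^2$ below that constant, on which the damped Gauss-Newton (DGN) algorithm takes only unit steps and converges only linearly from an open set of starting points. We also find the sharp threshold for every Kanzow-Kleinmichel function between the minimum function and the Fischer function. In particular, the row P-property does not imply quadratic convergence of the DGN algorithm.**

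Keywords- GLCP; DGN algorithm; degenerate solution; quadratic convergence; sharp threshold

## I. INTRODUCTION

Given $M,N\in R^{m\times n}$, $Q\in R^{m\times l}$ and $q\in R^m$, the GLCP asks for $\omega=(x,y,z)\in R^{2n+l}$ with

$$Mx-Ny-Qz=q,\quad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$

It belongs to the extended problems of Mangasarian and Pang ([2]). A solution is degenerate if $x_i=y_i=0$ for some $i$.

Li and Zhou ([1]) apply the DGN algorithm to the reformulation of (1) by the Fischer function ([3]). Their Theorem 5.3 asserts quadratic convergence, with no nondegeneracy assumption, when $M,N$ have the row P-property and rank$[M,N]=m$. Its proof needs $(V^TV+\lambda I)^{-1}$ to stay bounded as $\lambda\to0$, where $V$ is a generalized Jacobian. But if $m<n+l$, then $V$ has more columns than rows and this matrix has norm $1/\lambda$. We therefore ask: *near which degenerate solutions of an underdetermined GLCP is the method really quadratic?*

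The semismooth Newton theory ([5]) treats isolated solutions. The theory of Yamashita and Fukushima ([6]) allows nonisolated solutions but needs differentiability, which here means nondegeneracy. Both difficulties are handled in [7] and [8] by a piecewise smooth reformulation, at the cost of a constrained subproblem in each iteration. For KKT systems and the Fischer function, order $1.5$ is obtained in [9], again with constrained subproblems. Pinta ([10]) treats underdetermined nonsmooth equations under a geometric compatibility condition between the generalized derivative and the zero set. Attraction of Newton-type methods to special solutions is known where the local error bound fails ([11]). In our examples the error bound holds, and every generalized Jacobian has full row rank.

In this paper we keep the unconstrained linear subproblem of [1]. We work with the Kanzow-Kleinmichel functions ([4]) with parameter $0<c\le1/2$, where $c=1/2$ is the Fischer function. We define regular solutions and their coupling $\chi$ in Definition 3.1, and put

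$$\chi_c^2=2c\left(c+\sqrt{1+c^2}\right),\qquad\text{so that}\qquad \chi_{1/2}^2=\frac{1+\sqrt5}{2}. \tag{2}$$

Theorem 5.1 shows that unit steps converge Q-quadratically near every regular solution with $\chi<\chi_c$, however many indices are degenerate. Theorem 6.1 shows that no larger constant works, even if one may discard a null set of starting points. The extremal examples are collective: a sign change travels around a long cycle of degenerate pairs. Example 6.1 refutes Theorem 5.3 of [1] with four unknowns.

We do not treat nonregular solutions or the case $\chi=\chi_c$. Nor do we claim that the Armijo rule always accepts unit steps below the threshold; Corollary 5.1 gives a safeguard that does so eventually.

Throughout, $\|\cdot\|$ is the 2-norm, $C^\dagger$ is the Moore-Penrose inverse, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The submatrix of $M$ with column set $I$ is $M_I$. Constants are denoted by $K,K_1,\dots$. Finite termination at a solution counts as Q-quadratic convergence.

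## II. REFORMULATION OF GLCP

Fix $0<c\le1/2$ and let

$$\phi(x,y)=\sqrt{(x-y)^2+4cxy}-x-y,\qquad x,y\in R.$$

Then $\phi=0$ exactly when $x\ge0$, $y\ge0$, $xy=0$ ([4]). As $c\to0$, $\phi$ tends to $-2\min\{x,y\}$.

The square root is a norm on $R^2$, equal to $1$ at $(1,0)$ and $(0,1)$ and to $2\sqrt c$ at $(1,1)$. Hence $\phi$ is symmetric, convex, positively homogeneous, and analytic off the origin. Every $(a,b)\in\partial\phi(x,y)$ satisfies

$$-2\le a,b\le0,\qquad a+b\le2\sqrt c-2<0,\qquad ax+by=\phi(x,y). \tag{3}$$

Let $\Phi(x,y)=(\phi(x_i,y_i))_{i=1}^n$ and

$$\Psi(\omega)=\begin{pmatrix}Mx-Ny-Qz-q\\ \Phi(x,y)\end{pmatrix},\qquad f(\omega)=\tfrac12\|\Psi(\omega)\|^2 .$$

The solutions of (1) are the zeros of $\Psi$. The elements of $\partial\Psi(\omega)$ have the form

$$V=\begin{pmatrix}M&-N&-Q\\ \operatorname{diag}(a_i)&\operatorname{diag}(b_i)&0\end{pmatrix},\qquad (a_i,b_i)\in\partial\phi(x_i,y_i).$$

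The gradient $\nabla f=V^T\Psi$ is globally Lipschitz, because $\phi\nabla\phi$ is positively homogeneous and smooth off the origin.

**Definition 2.1** The pair $M,N$ has the row P-property if $(M^T\mu,N^T\mu)\ne0$ implies $(M^T\mu)_i(N^T\mu)_i>0$ for some $i$.

The next lemma is a uniform version of Theorem 4.1 of [1].

**Lemma 2.1** If $M,N$ have the row P-property and rank$[M,N]=m$, there is $\sigma_0>0$ such that $VV^T\succeq\sigma_0^2I$ for all $\omega$ and all $V\in\partial\Psi(\omega)$.

Proof: Let the $(a_i,b_i)$ satisfy the inequalities in (3), and let $V^T(\mu,\nu)=0$. Then $(M^T\mu)_i(N^T\mu)_i=-a_ib_i\nu_i^2\le0$ for all $i$. So $\mu=0$, and then $\nu=0$. These matrices $V$ form a compact set. ∎

## III. DEFINITIONS AND BASIC RESULTS

At a solution $\omega^*$, let $I_x=\{i:x_i^*>0\}$ and $I_y=\{i:y_i^*>0\}$, and let $I_0$ contain the remaining indices. Put

$$B=(M_{I_0},-N_{I_0}),\qquad C=(M_{I_x},-N_{I_y},-Q).$$

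**Definition 3.1** The solution $\omega^*$ is *regular* if rank $C=m$. Its *coupling* is then $\chi(\omega^*)=\|C^\dagger B\|$, with $\chi=0$ if $I_0$ is empty.

Regularity is the usual linear independence condition for complementarity constraints. Since $q$ lies in the range of $C$, all solutions are regular when $q$ avoids finitely many proper subspaces.

We now describe the linearization of one pair $u=(x,y)\in R^2$. For $(a,b)\in\partial\phi(u)$, we call the kernel of $(a,b)$ a *Newton line* of $u$. It is unique if $u\ne0$. By (3), it lies in

$$\Lambda=\{(x,y):xy\le0\}.$$

Let $P$ be the orthogonal projection onto this line, and let

$$d(u)=\|u-Pu\|=|\phi(u)|/\|(a,b)\|.$$

The functions $Pu$ and $d(u)$ are positively homogeneous and Lipschitz on the unit circle, hence Lipschitz on $R^2$. Put $\sigma=1/\sqrt{1+c^2}$.

**Lemma 3.1** For $u\in\Lambda$ the following hold.

(a) $c\,d(u)\le\|Pu\|$, that is, $d(u)\le\sigma\|u\|$.

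(b) If $u\ne0$, every $u'$ on the ray through $Pu$ satisfies $d(u')\le c\sigma\|u'\|$.

(c) $d(Pu)\le0.3\,d(u)$.

Proof: By symmetry and homogeneity we may take

$$u=\big(1-s,\,-s(1-cs)\big),\qquad0\le s\le1. \tag{4}$$

The square root in $\phi(u)$ equals $r=1-2cs+cs^2\ge1/2$, and

$$\nabla\phi(u)=-\frac{2(1-c)}{r}\,(cs^2,1).$$

So the Newton line is spanned by $(1,-cs^2)$. The inner product and the determinant of $u$ and this vector are

$$X=1-s+cs^3(1-cs)>0,\qquad Y=sr\ge0 .$$

Thus $d(u)/\|Pu\|=Y/X$, and (a) follows from

$$X-cY=(1-s)\big(1-cs-c(1-2c)s^2+c^2s^3\big)\ge0 .$$

Since $Y\ge0$, the Newton line of a point in the fourth quadrant lies between that point and the positive $x$-axis. Apply this to a point $u'$ on the ray through $Pu$, which is a positive multiple of $(1,-cs^2)$. The angle between $u'$ and its own Newton line is then at most $\arctan(cs^2)$. This proves (b).

It also gives $d(Pu)\le cs^2\|Pu\|=(csX/r)\,d(u)$. Now $X\le(1-s/2)^2$ and $s(1-s/2)^2\le8/27$. Hence $csX/r\le8/27<0.3$, which proves (c). ∎

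For a tuple of pairs $u=(u_1,\dots,u_J)$, let $L$ be a product of Newton lines of the $u_i$. We again write $P$ for the orthogonal projection onto $L$, and $d(u)=\|u-Pu\|$. For positive definite $G$, let $P^G$ be the projection onto $L$ in the inner product defined by $G$. The following is a form of Wielandt's inequality ([14]).

**Lemma 3.2** If $I\preceq G\preceq(1+\chi^2)I$, then $P^Gu=Pu+e$ with $e\in L$ and

$$\|e\|\le\gamma\,d(u),\qquad\gamma=\frac{\chi^2}{2\sqrt{1+\chi^2}}.$$

Moreover, $\gamma<c$ if and only if $\chi<\chi_c$.

Proof: Write $G=(1+\chi^2/2)(I+E)$ with $\|E\|\le\eta=\chi^2/(2+\chi^2)$. We have $e^TG(u-Pu-e)=0$ and $e\perp u-Pu$. Hence

$$\|e\|^2\le\eta\|e\|\sqrt{d(u)^2+\|e\|^2},$$

which is the stated bound. Finally, $\gamma<c$ means $\sqrt{1+\chi^2}<c+\sqrt{1+c^2}$. Squaring gives $\chi<\chi_c$. ∎

## IV. A NONVANISHING CONDITION

The next theorem concerns the first-order model of the method on the degenerate pairs. It says that below the threshold this model cannot drive all the pairs to zero.

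**Theorem 4.1** Let $0\le\gamma<c$ and $0\ne u^0\in\Lambda^J$. Suppose that

$$u^{k+1}=P_ku^k+e^k,\qquad e^k\in L_k,\qquad\|e^k\|\le\gamma\,d(u^k),$$

where $L_k$ is any product of Newton lines of $u^k$ and $P_k$ is the orthogonal projection onto it. Then $\inf_k\|u^k\|>0$.

Proof: All iterates lie in $\Lambda^J$. Consider one step $u^+=Pu+e$ with $u\ne0$. By Lemma 3.1(a), $\|e\|\le(\gamma/c)\|Pu\|<\|Pu\|$. Thus $u^+\ne0$, and no iterate vanishes.

Let $I_+$ consist of the indices with $Pu_i\ne0$ for which $u_i^+$ lies on the ray through $Pu_i$. Let $I_-$ be the rest. For $i\in I_-$ we have $\|u_i^+\|\le\|e_i\|$, so $d(u_i^+)\le\sigma\|e_i\|$. For $i\in I_+$, the function $d$ is linear along the ray, so Lemma 3.1(b),(c) give

$$d(u_i^+)\le0.3\,d(u_i)+c\sigma\|e_i\|.$$

By the Cauchy-Schwarz inequality, in both cases

$$d(u_i^+)^2\le\frac{0.09}{1-c^2}\,d(u_i)^2+\sigma^2\|e_i\|^2 .$$

We sum over $i$ and use $\sigma^2\gamma^2\le1/5$. This gives $d(u^+)^2\le0.32\,d(u)^2$, and so

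$$d(u^+)\le0.57\,d(u). \tag{5}$$

Next let $\tau=d(u)^2/\|u\|^2\le\sigma^2$, and define $\tau^+$ likewise. The angle $\vartheta$ between $Pu$ and $u^+$ is acute, and

$$\sin^2\vartheta\le\frac{\|e\|^2}{\|Pu\|^2}\le\frac{\gamma^2\tau}{1-\tau}.$$

The pairs in $I_-$ contribute nonpositive terms to $(Pu)^Tu^+$. Hence $\cos\vartheta\le\|u^+_{I_+}\|/\|u^+\|$, that is, $\|u^+_{I_-}\|^2\le\|u^+\|^2\sin^2\vartheta$. Lemma 3.1(a),(b) now give

$$\tau^+\le H(\tau):=\sigma^2\Big(c^2+(1-c^2)\frac{\gamma^2\tau}{1-\tau}\Big).$$

The function $H$ is nondecreasing and convex. Because $\gamma<c$, we have $H(c^2)<c^2$ and $H(\sigma^2)<\sigma^2$. So $\tau-H(\tau)$ has a positive lower bound on $[c^2,\sigma^2]$, and $H$ maps $[0,c^2]$ into itself. Therefore $\tau_k\le c^2\le1/4$ for all large $k$.

For such $k$,

$$\|u^{k+1}\|\ge\|P_ku^k\|-\tfrac12d(u^k)\ge\Big(\tfrac{\sqrt3}{2}-\tfrac14\Big)\|u^k\|\ge0.61\,\|u^k\| .$$

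Together with (5), this shows that $\sqrt{\tau_k}$ decreases geometrically. Finally,

$$\|u^{k+1}\|\ge\big(1-\tfrac32\sqrt{\tau_k}\big)\|u^k\|,$$

and the infinite product of these positive factors is positive. ∎

## V. ALGORITHM AND CONVERGENCE

We recall the algorithm of [1].

**DGN Algorithm**

Step 1. Choose $\omega^0$ and $0<\delta<1$, and set $k=0$.

Step 2. Stop if $\nabla f(\omega^k)=0$.

Step 3. Take $V\in\partial\Psi(\omega^k)$ and $\lambda=f(\omega^k)$, and compute $p^k=(V^TV+\lambda I)^{-1}V^T\Psi(\omega^k)$.

Step 4. Find the largest $\alpha_k\in\{1,1/2,1/4,\dots\}$ with $f(\omega^k)-f(\omega^k-\alpha_kp^k)\ge\delta\alpha_k\nabla f(\omega^k)^Tp^k$.

Step 5. Put $\omega^{k+1}=\omega^k-\alpha_kp^k$, increase $k$, and return to Step 2.

We call $\omega\mapsto\omega-p$ a *unit step*. Note that

$$p=V^T(VV^T+\lambda I)^{-1}\Psi,\qquad\nabla f^Tp=\Psi^TVV^T(VV^T+\lambda I)^{-1}\Psi\le2f. \tag{6}$$

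We first record, by a standard argument, what the hypotheses of [1] do imply.

**Proposition 5.1** Under the hypotheses of Lemma 2.1, the DGN iterates converge R-linearly to a solution from every starting point.

Proof: By (6) and Lemma 2.1,

$$\|p\|\le\frac{\|\Psi\|}{\sigma_0},\qquad\nabla f^Tp\ge\sigma_0^2\|p\|^2,\qquad\nabla f^Tp\ge\frac{2\sigma_0^2}{\sigma_0^2+f(\omega^0)}\,f.$$

Since $\nabla f$ is Lipschitz, the second inequality bounds $\alpha_k$ away from zero. The third then makes $f(\omega^k)$ decrease geometrically. By the first, the steps are bounded by a geometric sequence. ∎

Let $\omega^*$ be a regular solution. We split $\omega-\omega^*$ into three parts:

- $u$ consists of the pairs with index in $I_0$;
- $v$ consists of the changes in $x_{I_x}$, $y_{I_y}$ and $z$;
- $w=(y_{I_x},x_{I_y})$.

Put $s=Bu+Cv$, $\varepsilon=\|\Psi(\omega)\|$, and $G=I+(C^\dagger B)^TC^\dagger B$. Given $V\in\partial\Psi(\omega)$, let $V_0$ be obtained from $V$ by replacing the rows $(a_i,b_i)$, $i\notin I_0$, with their values at $\omega^*$. Let $\Pi$ be the orthogonal projection onto

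$$\ker V_0=\{(u,v,w):u\in L,\ Bu+Cv=0,\ w=0\}.$$

**Lemma 5.1** Near $\omega^*$, the residual $\varepsilon$ is comparable to $d(u)+\|s\|+\|w\|$. A unit step satisfies $\|p\|=O(\varepsilon)$ and

$$\omega^+-\omega^*=\Pi(\omega-\omega^*)+O(\varepsilon^2). \tag{7}$$

The $u$-part of $\Pi(\omega-\omega^*)$ is $P^Gu+O(\|s\|)$.

Proof: For $i\in I_x$ we have

$$\phi(x_i,y_i)=-2(1-c)y_i+O(y_i^2),\qquad\nabla\phi(x_i,y_i)=(0,-2(1-c))+O(|y_i|),$$

and the case $i\in I_y$ is symmetric. With (3), this gives the first assertion. It also gives

$$V=V_0+O(\varepsilon),\qquad\Psi(\omega)=V_0(\omega-\omega^*)+O(\varepsilon^2).$$

The matrices $V_0$ form a subset of a compact set of matrices with full row rank, because rank $C=m$. Since $\lambda=\varepsilon^2/2$, formula (6) yields $p=V_0^\dagger\Psi+O(\varepsilon^2)$. This proves (7) and the bound on $p$.

Write $\Pi(u,v,w)=(u',v',0)$. Minimizing the distance over $v'$ gives $v'-v=-C^\dagger(s+B(u'-u))$. So $u'$ minimizes

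$$\|u'-u\|^2+\|C^\dagger B(u'-u)+C^\dagger s\|^2$$

over $L$. The minimizer is $P^Gu$ when $s=0$, and it differs from $P^Gu$ by $O(\|s\|)$ in general. ∎

**Theorem 5.1** Let $\omega^*$ be a regular solution with $\chi(\omega^*)<\chi_c$. From every starting point near $\omega^*$, and for all choices of $V$, unit steps converge Q-quadratically to a solution $\bar\omega$. There is a constant $K$, independent of the starting point, such that

$$\|\Psi(\omega^{k+j})\|+\|\omega^{k+j}-\bar\omega\|\le K(4/5)^j\|\Psi(\omega^k)\|\qquad(k,j\ge0). \tag{8}$$

Proof: Let $J=|I_0|$, and let $\gamma<c$ be given by Lemma 3.2. We first prove (8). Put

$$t=\|s\|+\|w\|+\operatorname{dist}(u,\Lambda^J),$$

and note that $\operatorname{dist}(u,\Lambda^J)\le d(u)$. By (7), $t^+=O(\varepsilon^2)$. By Lemmas 5.1 and 3.2,

$$u^+=Pu+e+O(t+\varepsilon^2),\qquad e\in L,\qquad\|e\|\le\gamma\,d(u).$$

Along each Newton line, $d$ is $\sigma$-Lipschitz by Lemma 3.1(a). By Lemma 3.1(c) and Lipschitz continuity, $d(Pu)\le0.3\,d(u)+O(t)$. Since $0.3+\sigma\gamma<3/4$, we obtain

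$$d(u^+)\le\tfrac34d(u)+K_1t+O(\varepsilon^2).$$

The quantity $W=d(u)+2K_1t$ is comparable to $\varepsilon$. It satisfies $W^+\le\frac34W+O(W^2)\le\frac45W$ near $\omega^*$. Since $\|p\|=O(\varepsilon)$, the iterates stay near $\omega^*$, converge to a solution $\bar\omega$, and satisfy (8).

At $\bar\omega$, the sets $I_x$ and $I_y$ can only be larger than at $\omega^*$. So $C$ gains columns and $B$ loses columns. As $\|C^\dagger b\|$ is the least norm of a solution of $Cv=b$, the solution $\bar\omega$ is regular and $\chi(\bar\omega)\le\chi(\omega^*)$. From now on, the notation of Lemma 5.1 refers to $\bar\omega$.

Let $r_k=\|\omega^k-\bar\omega\|$, and suppose that $r_{k+1}/r_k^2\to\infty$ along a subsequence. For $k$ in this subsequence, consider

$$\xi_j^{(k)}=(\omega^{k+1+j}-\bar\omega)/r_{k+1},\qquad j\ge0.$$

By (8) and the Lipschitz continuity of $\Psi$, we have $\|\xi_j^{(k)}\|\le K_2(4/5)^j$. By a diagonal argument we may assume that $\xi_j^{(k)}\to\xi_j$ for every $j$, and that the matrices $V_0$ of the steps $k,k+1,\dots$ converge as well.

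After division by $r_{k+1}$, the error in (7) tends to zero. For the step from $\omega^k$ this holds by the choice of the subsequence, and for later steps it holds by (8). Hence

$$\|\xi_0\|=1,\qquad\xi_{j+1}=\Pi_j\xi_j,\qquad\xi_j\to0,$$

and every $\xi_j$, including $\xi_0$, has $s=0$, $w=0$, and all its pairs in $\Lambda$.

The map $\partial\phi$ has closed graph and is constant on open rays. So the lines defining $\Pi_j$ are Newton lines of the $u$-part of $\xi_j$. By Lemmas 5.1 and 3.2, these $u$-parts satisfy the recursion of Theorem 4.1. They tend to zero, so the $u$-part of $\xi_0$ is zero.

Thus $\xi_0=(0,v,0)$ with $Cv=0$. Such a vector is fixed by every $\Pi_j$, which contradicts $\xi_j\to0$. Therefore $r_{k+1}=O(r_k^2)$. ∎

In particular, a DGN sequence with a regular limit satisfying $\chi<\chi_c$ converges Q-quadratically if it eventually takes unit steps. Unit steps can be secured by a watchdog rule in the spirit of [15].

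**Safeguarded DGN Algorithm**

Step 1. Choose a base point $\hat\omega$. Stop whenever a zero of $\Psi$ is reached.

Step 2. Take unit steps $\omega_1,\omega_2,\dots$ from $\hat\omega$. Accept $\omega_j$ as long as $\|\Psi(\omega_j)\|\le(4/5)^j\|\Psi(\hat\omega)\|^{1/2}$.

Step 3. At the first failure, replace $\hat\omega$ by the DGN iterate that follows $\hat\omega$, and return to Step 2.

**Corollary 5.1** Under the hypotheses of Lemma 2.1, the base points and accepted points converge to a solution $\bar\omega$ from every starting point. If $\bar\omega$ is regular and $\chi(\bar\omega)<\chi_c$, then Step 3 occurs finitely often and the convergence is Q-quadratic.

Proof: We use $\|p\|\le\|\Psi\|/\sigma_0$. If Step 3 occurs finitely often, the last run converges to a solution, and Theorem 5.1 applies to its tail.

Otherwise the base points converge to a solution $\bar\omega$ by Proposition 5.1. The accepted points have the same limit, since they lie within $O(\|\Psi(\hat\omega)\|^{1/2})$ of their base points. If $\bar\omega$ were regular with $\chi(\bar\omega)<\chi_c$, then (8) would exclude a failure once $\hat\omega$ is close to $\bar\omega$. This is a contradiction. ∎

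## VI. EXAMPLES AND SHARPNESS

All our examples have $Q=0$ and the equation

$$Bu+x'-y'=(1,\dots,1)^T. \tag{9}$$

Here $u$ consists of $J$ complementary pairs, and $x',y'\in R^m$ form $m$ further pairs. The matrices $M$ and $N$ both end in the block $I_m$. So they have the row P-property, and rank$[M,N]=m$.

The point $\omega^*$ with $u=0$, $x'=(1,\dots,1)$, $y'=0$ is a regular solution. It has $C=I$, $\chi(\omega^*)=\|B\|$, and $G=I+B^TB$.

Suppose that $S$ is a permutation of the coordinates of $u$ that maps pairs to pairs, and that $BS=S'B$ for a permutation matrix $S'$. For $u$ with no zero pair, define

$$T(u)=S^{-1}P^Gu,$$

where the projection is onto the Newton lines of $u$. The next lemma separates radius and direction, as is done for Newton's method at singular points ([12]).

**Lemma 6.1** Let $\bar u$ have no zero pair, and let $T(\bar u)=\kappa\bar u$ with $\kappa>0$ and $\kappa^2<1-2\delta$. Suppose that $1$ is a simple eigenvalue of the derivative of $T/\kappa$ at $\bar u$, and that the other eigenvalues have modulus less than $1$. Then there is a nonempty open set of starting points, with $\omega^*$ in its closure, from which the DGN algorithm takes only unit steps and

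$$\|\omega^{k+1}-\omega^*\|/\|\omega^k-\omega^*\|\to\kappa. \tag{10}$$

Proof: The isometry $\hat S(u,x',y')=(Su,S'x',S'y')$ fixes $\omega^*$ and permutes the components of $\Psi$. So it preserves $f$ and commutes with the unit step.

Let $\bar\xi$ be the unit vector along $(\bar u,-B\bar u,0)$. Write $\omega=\omega^*+r\xi$ with $r>0$ and $\|\xi\|=1$. By homogeneity, $V$ and $\Psi/r$ extend analytically to all $(r,\xi)$ near $(0,\bar\xi)$. At $r=0$ they equal $V_0$ and $V_0\xi$. By (6), the unit step is

$$\omega^+-\omega^*=rF(r,\xi),$$

where $F$ is analytic and $F(0,\xi)=\Pi\xi$. Up to the symmetry $\hat S$, the iteration is therefore

$$\Theta(r,\xi)=\big(r\|F\|,\ \hat S^{-1}F/\|F\|\big),$$

and $(0,\bar\xi)$ is a fixed point.

The derivative of $\Theta$ at this point is block triangular, with eigenvalue $\kappa$ for $r$. At $r=0$, the second component takes its values in the subspace $\{(u,-Bu,0)\}$. On this subspace it is the map induced by $T$ on rays. By hypothesis, the derivative thus has spectral radius less than $1$. So the fixed point has arbitrarily small forward invariant neighborhoods in which all orbits converge to it. Their points with $r>0$ satisfy (10) under unit steps.

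It remains to check Step 4. We have $V_0\bar\xi\ne0$, since $\Pi\bar\xi=\kappa\hat S\bar\xi$ is shorter than $\bar\xi$. Hence $f(\omega^+)/f(\omega)\to\kappa^2$ as $(r,\xi)\to(0,\bar\xi)$. In a small neighborhood, (6) gives $f(\omega)-f(\omega^+)\ge2\delta f(\omega)\ge\delta\nabla f^Tp$. ∎

**Example 6.1** Take the Fischer function and

$$M=(2,1),\qquad N=(-2,1),\qquad Q=0,\qquad q=1.$$

This is (9) with $B=(2,2)$. Let $S$ exchange $x_1$ and $y_1$. The Newton line of $(\rho,-1)$ is spanned by $(-1,h(\rho))$, where

$$h(\rho)=\frac{\sqrt{1+\rho^2}-\rho}{\sqrt{1+\rho^2}+1}.$$

The fixed point $\rho\approx0.346$ of $h$ is given by $\rho+1/\rho=1+\sqrt5$. At this point

$$|h'(\rho)|=\frac{\rho}{\sqrt{1+\rho^2}}\Big(1+\frac{\rho}{\sqrt{1+\rho^2}+1}\Big)<1.$$

For $\bar u=(\rho,-1)$ we get $T(\bar u)=\kappa\bar u$, with

$$\kappa=\frac{\bar u^TGS\bar u}{\bar u^TG\bar u}=\frac{4\sqrt5-6}{5\sqrt5-3}\approx0.360 .$$

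The derivative of $T/\kappa$ has eigenvalues $1$ and $h'(\rho)$. By Lemma 6.1, for every $\delta\le0.43$ the DGN algorithm converges with ratio $\kappa$ from an open set. All hypotheses of Theorem 5.3 of [1] hold, so that theorem is false.

In this example $\chi^2=8$. To come down to the threshold we need many pairs.

**Theorem 6.1** Let $0<c\le1/2$, $\chi_0>\chi_c$ and $0<\delta<1/2$. There is a GLCP with the row P-property and rank$[M,N]=m$, a regular solution $\omega^*$ with $\chi(\omega^*)<\chi_0$, and a number $\kappa\in(0,1)$ with the following property. From a nonempty open set of starting points, whose closure contains $\omega^*$, the DGN algorithm takes only unit steps and satisfies (10).

Proof: We construct a cycle of pairs in which, at each step, one pair is almost annihilated and its neighbor is pushed through the origin. The cycle is made attracting by assigning eigenvalues, an idea from linear control theory ([13]).

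*1. A cycle of lines.* For $\rho\ge0$, let the Newton lines of $(1,-\rho)$ and $(-1,\rho)$ be spanned by $(1,-g(\rho))$ and $(1,-\tilde g(\rho))$. Both functions are smooth on $[0,\infty)$. In (4) we have $\rho=s(1-cs)/(1-s)\ge s$. Hence, by symmetry,

$$0<g(\rho)\le c\min\{1,\rho^2\}\ \ (\rho>0),\qquad\tilde g\ge1/c,\qquad\tilde g(0)=1/c .$$

Let $J\ge5$ be odd. The map $g^{J-1}\circ\tilde g$ sends $[0,c]$ into $(0,c]$, so it has a fixed point $\rho_J$. Put $\rho_1=\tilde g(\rho_J)$ and $\rho_j=g(\rho_{j-1})$ for $2\le j\le J$. Then $\rho_1\ge2$, $\rho_2\le1/2$, and $\rho_{j+1}\le\rho_j/4$ for $j\ge2$.

As $J\to\infty$, we have $\rho_J\to0$ and $\rho_1\to1/c$. Since $g'(0)=0$, for large $J$ we also have

$$\big|\tilde g'(\rho_J)\,g'(\rho_1)\cdots g'(\rho_{J-1})\big|<1. \tag{11}$$

Let $h_1=(1,-\rho_1)$ and $h_0=(1,-\rho_J)$. For $2\le j\le J$, let

$$h_j=h_0+\theta_jh_1,\qquad\theta_j=\frac{\rho_j-\rho_J}{\rho_1-\rho_j}.$$

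Then $h_j$ is a positive multiple of $(1,-\rho_j)$, and $h_J=h_0$. Also $\theta_j>0$ for $j<J$, and $\theta_{j+1}\le\theta_j/4$. So the differences $\Delta_j=\theta_{j-1}-\theta_j$ satisfy

$$\Delta_3>\Delta_4>\dots>\Delta_J>0. \tag{12}$$

We also set $\Delta_2=1$.

*2. The metric.* For $t>0$, let $G_0$ be the inner product on $R^2$ in which $h_0$ and $h_1$ are orthogonal, with squared lengths $1$ and $t$. For $t=t_*:=\|h_1\|^2/\|h_0\|^2$, its condition number is $(1+\cos\vartheta)/(1-\cos\vartheta)$, where $\vartheta$ is the angle between $h_0$ and $h_1$. As $J\to\infty$, $\cos\vartheta\to c/\sqrt{1+c^2}$, so the condition number tends to $1+\chi_c^2$. Fix $J$ such that (11) holds and this condition number is below $1+\chi_0^2$.

Let $(Su)_j=u_{j+1}$, with indices modulo $J$. We consider symmetric matrices $G$ with $2\times2$ blocks

$$G_{jj}=G_0+X_0,\qquad G_{jk}=X_{k-j}\ \ (k\ne j),\qquad X_{-i}=X_i^T,$$

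where the $X_i$ are small. They commute with $S$.

For $\zeta\in R^J$ put $u(\zeta)=(\zeta_1h_0,\zeta_2h_1,\dots,\zeta_Jh_{J-1})$, and let $L=Rh_1\times\dots\times Rh_J$. If $\zeta_1<0$ and $\zeta_2,\dots,\zeta_J>0$, then $L$ is the product of the Newton lines of $u(\zeta)$. Using this fixed $L$, define the $J\times J$ matrix $A=A(X)$ by

$$P^Gu(\zeta)=Su(A\zeta),\qquad\zeta\in R^J.$$

We now write vectors and bilinear forms in the basis $h_0,h_1$. Then $G_0=\operatorname{diag}(1,t)$, $h_1=(0,1)$, and $h_j=(1,\theta_j)$ for $j\ge2$. Put

$$\nu_j=h_j^TG_0h_j,\qquad\beta_j=h_j^TG_0h_{j-1}/\nu_j,\qquad n_j=\beta_jh_j-h_{j-1}.$$

Direct calculation gives $\nu_1=t$, $\beta_1=0$ and $n_1=-h_0$. For $j\ge2$ it gives

$$\nu_j=1+t\theta_j^2,\qquad n_j=\frac{\Delta_j}{\nu_j}(t\theta_j,-1).$$

Moreover, $\beta_2=t\theta_2/\nu_2$, and $\beta_j=(1+t\theta_{j-1}\theta_j)/\nu_j$ for $j\ge3$.

The only possibly nonzero entries of $A(0)$ are $A_{j+1,j}=\beta_j$. Differentiating the normal equations of the projection at $X=0$ gives

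$$\dot A_{j+1,k}=-h_j^TX_{k-j}\,n_k/\nu_j. \tag{13}$$

*3. A surjective derivative.* Let $\hat A$ be $A$ without its first row and column, and let

$$\Gamma(X)=\big(\text{first column of }A,\ \operatorname{tr}\hat A,\ \operatorname{tr}\hat A^2,\dots,\operatorname{tr}\hat A^{J-1}\big)\in R^{2J-1}.$$

Then $\Gamma(0)=0$. We claim that $\Gamma'(0)$ is onto for all but finitely many $t>0$.

By (13), the derivative of $A_{j+1,1}$ is $h_j^TX_{1-j}h_0/\nu_j$. The derivative of $\operatorname{tr}\hat A^i$ is $-i\langle X_i,Y_i\rangle$, where

$$Y_i=\sum_{j=1}^{J-i}\frac{\beta_{j+1}\cdots\beta_{j+i-1}}{\nu_j}\,h_jn_{j+i}^T .$$

The symmetric block $X_0$ affects only the component $A_{2,1}$, and can give its derivative any value. For $1\le i\le(J-1)/2$, the block $X_i=X_{J-i}^T$ affects exactly four other components. Up to nonzero factors, their derivatives are the inner products of $X_i$ with

$$h_{J+1-i}h_0^T,\qquad h_0h_{1+i}^T,\qquad Y_i,\qquad Y_{J-i}^T. \tag{14}$$

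It suffices to show that these four matrices are linearly independent.

For $i=1$, the first two span the matrices with zero second row. Since $\theta_J=0$, the only nonzero entry of $Y_{J-1}$ is in position $(2,2)$. The $(2,1)$ entry of $Y_1$ is positive. So the four matrices are independent for every $t>0$.

For the other values of $i$, let $t\to0$. Then $\beta_2/t\to\theta_2$, and $\beta_j\to1$ for $j\ge3$. For $2\le i\le J-1$ we get

$$Y_i\to-\begin{pmatrix}0&\theta_{i+1}\\0&Z_i\end{pmatrix},\qquad Z_i=\theta_2\Delta_{i+1}+\sum_{j=2}^{J-i}\theta_j\Delta_{j+i}.$$

By (12), $Z_i$ is strictly decreasing in $i$.

Now let $2\le i\le(J-1)/2$, and put $\theta=\theta_{i+1}>0$ and $\theta'=\theta_{J+1-i}>0$. Up to sign, the matrices (14) tend to

$$\begin{pmatrix}1&0\\\theta'&0\end{pmatrix},\quad\begin{pmatrix}1&\theta\\0&0\end{pmatrix},\quad\begin{pmatrix}0&\theta\\0&Z_i\end{pmatrix},\quad\begin{pmatrix}0&0\\\theta'&Z_{J-i}\end{pmatrix}.$$

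As four vectors in $R^4$, these have determinant $\pm\theta\theta'(Z_i-Z_{J-i})\ne0$. The determinant of (14) is rational in $t$, so it has only finitely many zeros. This proves the claim.

Fix a nonexceptional $t$ so close to $t_*$ that the condition number of $G_0$, in the original coordinates, is below $1+\chi_0^2$.

*4. Choice of the perturbation.* Let $\zeta_\eta=(-1,\eta,\dots,\eta)$. By part 3 and the implicit function theorem, the system

$$A(X)\zeta_\eta=\kappa\zeta_\eta,\qquad\operatorname{tr}\hat A(X)^i=0\quad(1\le i\le J-1)$$

has a continuous solution $X(\eta,\kappa)$ near $(0,0)$, with $X(0,0)=0$.

For $\eta=0$, the matrix $A$ is block triangular with diagonal blocks $\kappa$ and $\hat A$, and $\hat A$ is nilpotent. Fix a small $\kappa>0$ with $\kappa^2<1-2\delta$, and then a small $\eta>0$. By continuity, $\kappa$ is a simple eigenvalue of $A$, and all the other eigenvalues have smaller modulus. Also, $G$ is positive definite with condition number below $1+\chi_0^2$.

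Return to the original coordinates and divide $G$ by its least eigenvalue. This does not change $P^G$. In (9) take $B=(G-I)^{1/2}$. Then $BS=SB$ and $\chi(\omega^*)=\|B\|<\chi_0$. The point $\bar u=u(\zeta_\eta)$ has no zero pair, and $T(\bar u)=\kappa\bar u$.

*5. Stability.* Near $\bar u$, describe each pair by the ratio $-y_j/x_j$ and the coordinate $x_j$. Under $T/\kappa$, the ratios are transformed by $\tilde g$ or $g$ and shifted cyclically, independently of the $x_j$. So the derivative at $\bar u$ is block triangular.

The eigenvalues of the block for the ratios are the $J$-th roots of the product in (11), and they have modulus less than $1$. The block for the $x_j$ is diagonally similar to $A/\kappa$. Thus the hypotheses of Lemma 6.1 hold, and the theorem follows. ∎

The threshold $\chi_c$ is increasing in $c$ and tends to zero as $\phi$ approaches $-2\min\{x,y\}$. Among the functions considered here, the Fischer function therefore tolerates the strongest coupling.
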